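\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ms}[1]{\{\!\{#1\}\!\}}
\DeclareMathOperator{\spn}{span}

\title{Can 3-(F)WL Distinguish 3D Graphs\\ That Have No Center of Gravity?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deciding whether two point sets are isometric is a basic problem in geometric graph analysis, and WL tests on their distance graphs measure the power of geometric neural networks. On finite 3D graphs, 3-WL and 3-FWL are both known to be complete. The proofs rely on finiteness, for example through the center of gravity. This paper asks what happens on infinite graphs and finds that the two tests separate. Three rounds of 3-FWL distinguish any two non-isometric subsets of $\R^3$, with no finiteness or regularity assumption. In contrast, there is a countable dense set that 3-WL never distinguishes from its non-isometric enlargement by the factor $\sqrt2$. Three rounds of 3-WL do suffice for locally finite sets. In every dimension $d$, the least $k$ for which $k$-FWL distinguishes all non-isometric subsets of $\R^d$ is exactly $\max(d,2)$.
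\end{abstract}

\section{WL test and infinite graphs}

A \emph{graph in $\R^d$} is a nonempty set $X\subseteq\R^d$, viewed as a complete graph whose edges are labeled by distances. Two such graphs are isomorphic exactly when they are isometric. We call $X$ \emph{locally finite} if every ball contains finitely many of its nodes.

Xu [1] studies WL tests by generating a graph back from its labels, and names three ambiguities in this process: exchange, turn-over and symmetry tricks. The last of these leaves each node with two mirror positions. It is removed for 3-FWL by observing that a mirror plane of a finite set contains its center of gravity, while no point lies on all four face planes of a tetrahedron. Whether 3-WL also suffices is left as a question.

For finite graphs, the answer follows from Delle Rose et al.\ [2]. They prove that three rounds of $(d-1)$-FWL, or one round of $d$-FWL, determine every finite subset of $\R^d$ for $d\ge2$. Related completeness theorems appear in [3, 4, 5], and 2-WL is incomplete in $\R^3$ [4, 6]. All these completeness theorems concern finite sets. Periodic sets have complete invariants of a different kind [7].

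We ask whether the center of gravity is only a convenience of the proofs, or whether the tests need it. The answer depends on the test.
\begin{itemize}
\item 1) For $d\ge2$, three rounds of $d$-FWL determine \emph{every} subset of $\R^d$ up to isometry (Theorem~\ref{thm:all}).
\item 2) For $d\ge2$, $(d-1)$-FWL fails on a pair of countable dense subsets of $\R^d$, however many rounds it runs (Theorem~\ref{thm:counter}).
\item 3) For $d\ge3$, three rounds of $(d-1)$-FWL determine every locally finite subset of $\R^d$ up to isometry (Theorem~\ref{thm:lf}).
\end{itemize}
The restrictions on $d$ in 1) and 3) are necessary (Section~\ref{sec:low}). On arbitrary 3D graphs, the power of $k$-WL therefore increases strictly through $k=2,3,4$ and then stops. On locally finite 3D graphs it stops at $k=3$. These results concern the information contained in exact labels. We make no algorithmic claim about infinite inputs.

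\subsection{Labels}

For a $k$-tuple $v$ of nodes of $X$, let $\Phi_i(v,j)$ be $v$ with its $i$-th entry replaced by $j$, and let $D(v,j)$ be the list of distances from $j$ to the entries of $v$. The initial label $c^0_X(v)$ is the distance matrix of $v$. The update function of $k$-FWL is
\begin{equation}
c^{t+1}_X(v)=\Big(c^t_X(v),\ \ms{\big(D(v,j),c^t_X(\Phi_1(v,j)),\dots,c^t_X(\Phi_k(v,j))\big)\mid j\in X}\Big).
\label{eq:fwl}
\end{equation}
Multiplicities are cardinal numbers, and the injective HASH is omitted. The entry $D(v,j)$ is redundant unless $k=1$. For $k\ge2$, the test $k$-WL has the same initial labels, but it collects the labels of the $\Phi_i(v,j)$ in $k$ separate multisets, one for each $i$.

For $k\ge2$, the round-$t$ label of a $(k+1)$-tuple under $(k+1)$-WL carries the same information as the round-$t$ labels of its $k+1$ faces under $k$-FWL. This standard fact follows by induction, since the $i$-th multiset of $(k+1)$-WL is the multiset in \eqref{eq:fwl} for the face opposite the $i$-th entry, up to reordering tuples. So we study 3-WL through 2-FWL, round for round.

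The initialization in [1] sorts the three sides of a triangle. This costs at most one extra round, because the side opposite the $i$-th entry is the minimum over $j$ of the longest side of $\Phi_i(v,j)$.

\subsection{Matching nodes}

Suppose that $c^{t+1}_X(v)=c^{t+1}_Y(v')$. By \eqref{eq:fwl} there is a bijection $j\mapsto j'$ from $X$ to $Y$ with
\[
D(v,j)=D(v',j'),\qquad c^t_X(\Phi_i(v,j))=c^t_Y(\Phi_i(v',j'))\quad\text{for all } i.
\]
We call it a \textbf{matching} at $v$. Since $v$ and $v'$ have the same distance matrix, we may also move $Y$ by an isometry so that $v'=v$.

\begin{lemma}\label{lem:flat}
Let $X,Y\subseteq\R^d$. If a $k$-tuple $v$ of nodes spans the affine hull of $X$, and the label $c^1_X(v)$ occurs in $Y$, then $X$ and $Y$ are isometric.
\end{lemma}
\begin{proof}
Move $Y$ so that $v'=v$. A point of the affine hull of $v$ is the only point of $\R^d$ with its distances to $v$. So the matching is the identity.
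\end{proof}

\section{The symmetry trick in infinite graphs}

\subsection{Four mirrors are not enough}

We begin with an example. The tetrahedron $0\le z\le y\le x\le1$ has face planes $z=0$, $y=z$, $x=y$ and $x=1$. Take all signed permutations of $(\frac34,\frac12,\frac14)$ and translate them by $2\Z^3$. The resulting set avoids the four planes and is symmetric about each of them. The argument of [1] rests on the fact that no such set exists, so it breaks down even for periodic sets. For dense sets, we also cannot start from an empty cone or a facet of the convex hull, as in [2].

\subsection{Hinges}

In place of four mirrors, we use all the mirrors through one axis. A \textbf{hinge} is an affine subspace $F\subset\R^d$ of dimension $d-2$. In 3D it is a line. For $x\notin F$, let $\sigma_x$ be the reflection in the hyperplane through $F$ and $x$. The rotations about $F$ form a circle group, and each of them satisfies $\rho\sigma_x=\sigma_x\rho^{-1}$.

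A function $\nu$ on $\R^d$ is \emph{odd} under a reflection $\sigma$ if $\nu\circ\sigma=-\nu$. We will repeatedly use the following observation. If a bijection $X\to Y$ sends every $y$ to $y$ or to $\sigma y$, then the difference of indicator functions $\one_X-\one_Y$ is odd under $\sigma$.

Let $\sigma$ be the reflection in a hyperplane containing $F$. Formally, $X$ has a \textbf{symmetry trick} at $(F,\sigma)$ if there is a set $Y$ such that, with
\[
Y_0=Y,\qquad Y_1=\sigma Y,\qquad \nu_i=\one_X-\one_{Y_i},
\]
the following hold:
\begin{itemize}
\item 1) Both $\nu_0$ and $\nu_1$ are nonzero and odd under $\sigma$.
\item 2) For each $x\in X\setminus F$, at least one of $\nu_0,\nu_1$ is odd under $\sigma_x$.
\end{itemize}

\begin{lemma}\label{lem:hinge}
Suppose that $X$ has a symmetry trick at $(F,\sigma)$. Put $\rho_x=\sigma_x\sigma$ and $\Theta=\{\rho_x\mid x\in X\setminus F\}$. Then $\Theta$ is not closed under composition, $\Theta$ contains a rotation of infinite order, and some circle contains infinitely many nodes of $X$.
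\end{lemma}
\begin{proof}
Let $R_i$ be the group of rotations about $F$ that preserve $\nu_i$. Since $\nu_i$ is odd under $\sigma$, it is odd under $\sigma_x$ exactly when $\rho_x\in R_i$. Hence $\Theta\subseteq R_0\cup R_1$.

If $\nu_i(p)=1$, then $p\in X\setminus F$, and $\nu_i$ is not odd under $\sigma_p$, because $\sigma_p$ fixes $p$. Therefore
\begin{equation}
\nu_i(p)=1\quad\Longrightarrow\quad\rho_p\in R_{1-i}\setminus R_i.
\label{eq:side}
\end{equation}
Being odd and nonzero, $\nu_i$ takes the value $1$ at some point $p_i$. Put
\[
\alpha=\rho_{p_0}\in R_1\setminus R_0,\qquad \beta=\rho_{p_1}\in R_0\setminus R_1.
\]
Their product lies in neither group, so $\alpha\beta\notin\Theta$.

Next, $\nu_1(\alpha p_1)=1$ and $\sigma_{\alpha p_1}=\alpha\sigma_{p_1}\alpha^{-1}=\alpha^2\sigma_{p_1}$. By \eqref{eq:side}, $\alpha^2\beta\in R_0$, and so $\alpha^2\in R_0$. In the same way $\beta^2\in R_1$. Thus $R_0$ and $R_1$ cut out two different subgroups of index two in the abelian group $\langle\alpha,\beta\rangle$, and this group is not cyclic. Finite groups of rotations about $F$ are cyclic, so $\alpha$ or $\beta$ has infinite order. By symmetry, suppose it is $\alpha$. The points $\alpha^np_1$ are then distinct, lie on a circle, and belong to $X$ because $\nu_1$ equals $1$ at each of them.
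\end{proof}

The last conclusion already excludes the trick for locally finite graphs. For arbitrary graphs we will contradict the first conclusion.

\section{3-FWL needs no center of gravity}

In this section $d\ge2$ and the labels are those of $d$-FWL. Until Section~\ref{sec:all}, we suppose that
\begin{quote}
$X$ affinely spans $\R^d$, every round-3 label of $X$ occurs in $Y\subseteq\R^d$, and $X$ and $Y$ are not isometric.
\end{quote}
A \emph{symmetry} of $X$ is an isometry of $\R^d$ that maps $X$ onto itself. We will show that $X$ has symmetry tricks, that these force many symmetries, and that the symmetries make $\Theta$ closed under composition.

\subsection{Every spanned hinge has a symmetry trick}

Let $h$ be a $(d-1)$-tuple of nodes spanning a hinge $F$, and let $e\in X\setminus F$. Move $Y$ so that it contains $(h,e)$ and $c^3_X(h,e)=c^3_Y(h,e)$. Put $\sigma=\sigma_e$, and define $Y_i$ and $\nu_i$ as above. The tuple $(h,e)$ has the same label in $X$, $Y_0$ and $Y_1$.

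For a graph $Z$ containing $h$ and a round-1 label $\tau$, write $Z^\tau=\{y\in Z\mid c^1_Z(h,y)=\tau\}$. Let $x\in(X\cap Z)\setminus F$. Distances to $(h,x)$ determine a point up to $\sigma_x$, so a matching at $(h,x)$ gives
\begin{align}
c^1_X(h,x)=c^1_Z(h,x)&\quad\Longrightarrow\quad \one_X-\one_Z\text{ is odd under }\sigma_x,\label{eq:odd1}\\
c^2_X(h,x)=c^2_Z(h,x)&\quad\Longrightarrow\quad \one_{X^\tau}-\one_{Z^\tau}\text{ is odd under }\sigma_x\text{ for all }\tau.\label{eq:odd2}
\end{align}
The matching at $(h,e)$ sends each $x\in X\setminus F$ to $x$ or $\sigma x$. Hence there is $i\in\{0,1\}$, depending on $x$, with
\begin{equation}
x\in Y_i\quad\text{and}\quad c^2_X(h,x)=c^2_{Y_i}(h,x).
\label{eq:type}
\end{equation}
Neither $\nu_0$ nor $\nu_1$ is zero, since $X$ and $Y$ are not isometric. By \eqref{eq:odd1} and \eqref{eq:type}, $X$ has a symmetry trick at $(F,\sigma)$.

\subsection{The trick produces rotations}

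Fix $x\in X\setminus F$, take $i$ as in \eqref{eq:type}, and put $\rho=\sigma_x\sigma$. We claim that $\rho^2$ is a symmetry of $X$.

Choose $m$ with $\nu_i(m)=1$, so that $m\in X\setminus F$ and $m\notin Y_i$. Let $\tau=c^1_X(h,m)$. By \eqref{eq:odd2}, the function $\one_{X^\tau}-\one_{Y_i^\tau}$ is odd under both $\sigma$ and $\sigma_x$, and so it is invariant under $\rho$. It equals $1$ at $m$. Hence $\rho m$ and $\rho^{-1}m$ belong to $X^\tau$. In other words, $(h,m)$ has the same round-1 label in the three graphs $X$, $\rho^{-1}X$ and $\rho X$.

Put $f=\one_X$ and $g=f-f\circ\rho$. By \eqref{eq:odd1}, both $g$ and $f-f\circ\rho^{-1}=-g\circ\rho^{-1}$ are odd under $\sigma_m$. Therefore
\[
g\circ\rho^{-1}=-g\circ\rho^{-1}\circ\sigma_m=-g\circ\sigma_m\circ\rho=g\circ\rho.
\]
So $g$ is invariant under $\rho^2$, and the same is true of $f-f\circ\rho^2=g+g\circ\rho$. A telescoping sum gives
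\[
f-f\circ\rho^{2n}=n\,(f-f\circ\rho^2)\qquad(n\ge1).
\]
The left side is bounded by $1$ in absolute value. Hence $f=f\circ\rho^2$, as claimed.

Together with Lemma~\ref{lem:hinge}, this gives three facts about $X$ alone. For every hinge $F$ spanned by nodes and every $e\in X\setminus F$, the set $\Theta=\{\sigma_x\sigma_e\mid x\in X\setminus F\}$ satisfies:
\begin{itemize}
\item (H1) $\Theta$ is not closed under composition.
\item (H2) The square of every element of $\Theta$ is a symmetry of $X$.
\item (H3) One of these squares has infinite order.
\end{itemize}

\subsection{The rotations produce a translation}

We first show that, for $0\le s\le d-2$, there are two distinct parallel $s$-dimensional affine subspaces, each spanned by nodes of $X$. For $s=0$, take two nodes.

Suppose that $E,E'$ are such subspaces and $s\le d-3$. Choose a node $y\in E$. Since $X$ spans $\R^d$, some hinge $F$ spanned by nodes contains $E'$ and misses $y$. By (H3), $X$ has a rotational symmetry $\rho$ of infinite order about $F$. It fixes the directions of $E$, so the $\rho^nE$ are translates of $E$. The points $\rho^ny$ are distinct and lie on a circle in a plane perpendicular to $F$. The chords from $\rho^{-n}y$ to $\rho^ny$ for $n=1,2$ lie on distinct parallel lines. Hence $\rho^{-1}E\cup\rho E$ and $\rho^{-2}E\cup\rho^2E$ span distinct parallel subspaces of dimension $s+1$.

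For $s=d-2$ we obtain two parallel hinges $F\ne F'$ spanned by nodes. By (H3), $X$ has a nontrivial rotational symmetry about each of them. The commutator of nontrivial plane rotations with different centers is a nonzero translation. So $X$ is invariant under a nonzero translation perpendicular to $F$.

\subsection{The translation removes the trick}

Write $\R^d=F\times\C$, with the complex coordinate $z$ scaled so that this translation is $z\mapsto z+1$. For $r\in\C$, let $x+r$ denote the corresponding translate of $x$. Take a node $a\in F$ and choose $e=a+1\in X$. Then $\sigma_e$ is complex conjugation, and $\sigma_x\sigma_e$ is multiplication by
\[
\theta(x)=z(x)\big/\,\overline{z(x)}.
\]
We identify $\Theta$ with the set of these numbers.

Let $U$ be the group of unit complex numbers $u$ for which $z\mapsto uz$ is a symmetry of $X$. Let $A$ be the ring of integer combinations of elements of $U$, and let $L\subseteq\C$ be its field of fractions. The ring $A$ is closed under complex conjugation. Conjugating the translation by $1$ with the rotations in $U$, we see that every translation by an element of $A$ is a symmetry of $X$. We claim that
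\begin{equation}
\Theta=\{r/\bar r\mid r\in A\setminus\{0\}\}.
\label{eq:theta}
\end{equation}
The nodes $a+r$ show that $\Theta$ contains the right side. Conversely, let $x\in X\setminus F$ and $w=z(x)$. If $w$ is real, then $\theta(x)=1$. Otherwise the nodes $x+n$, $n\in\Z$, lie outside $F$, and (H2) gives
\[
u_n=\frac{(n+w)^2}{(n+\bar w)^2}\in U\subseteq L.
\]
Consider the equations $P(n)=u_nQ(n)$, $n=1,\dots,5$, for unknown monic quadratic polynomials $P,Q$. They form a linear system over $L$ in four unknown coefficients. One complex solution is $P_0=(T+w)^2$, $Q_0=(T+\bar w)^2$. For any complex solution, $PQ_0-P_0Q$ has five roots and degree at most four, so it is zero. Since $P_0$ and $Q_0$ are coprime, $P=P_0$ and $Q=Q_0$.

A linear system over $L$ with a unique complex solution has this solution in $L$. Hence $w\in L$. Write $w=p/q$ with $p,q\in A$. Then $\theta(x)=r/\bar r$ for $r=p\bar q$, which proves \eqref{eq:theta}.

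The right side of \eqref{eq:theta} is closed under multiplication. This contradicts (H1).

\subsection{3-FWL determines every subset of space}
\label{sec:all}

\begin{theorem}\label{thm:all}
Let $d\ge2$ and let $X,Y\subseteq\R^d$ be arbitrary nonempty sets. If every round-3 label of $d$-FWL in $X$ also occurs in $Y$, then $X$ and $Y$ are isometric. In particular, three rounds of 3-FWL distinguish all non-isometric 3D graphs, finite or infinite.
\end{theorem}
\begin{proof}
If $X$ does not affinely span $\R^d$, some $d$-tuple spans its affine hull, and Lemma~\ref{lem:flat} applies. Otherwise, we have just shown that non-isometry leads to a contradiction.
\end{proof}

\section{Does 3-WL need a center of gravity?}

We now turn to $(d-1)$-FWL, which is 3-WL when $d=3$. We first give a counterexample, and then show that no counterexample is locally finite when $d\ge3$.

\subsection{3-WL has a countable counterexample}

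By Zorn's lemma, there is a field $K$ of real algebraic numbers that is maximal among those not containing $\sqrt2$. It is countable. Taking a maximal field that omits one element is a classical device; see [8].

\begin{lemma}\label{lem:field}
Let $W$ be a $K$-vector space of finite dimension at least two, with a positive definite $K$-valued inner product. Every positive element of $K$ is the squared length of infinitely many vectors of $W$.
\end{lemma}
\begin{proof}
Let $s\in K$ be positive and not a square. By maximality, $\sqrt2=\alpha+\beta\sqrt s$ with $\alpha,\beta\in K$ and $\beta\ne0$. Squaring gives $\alpha=0$, so $s=2/\beta^2$. Thus every positive element of $K$ is a square or twice a square.

It follows that $W$ contains orthogonal vectors $u,v$ with squared lengths in $\{1,2\}$. If these lengths are equal, then $|u+v|^2=2|u|^2$. So in all cases both square classes occur, and by scaling, every positive element occurs. Finally, for any nonzero orthogonal $u,v$, reflecting $u$ in $(u+nv)^\perp$ for $n=1,2,\dots$ gives infinitely many vectors of the same length as $u$.
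\end{proof}

\begin{theorem}\label{thm:counter}
Let $d\ge2$. The countable sets $X=K^d$ and $Y=K^{d-1}\times\sqrt2K$ are not isometric, but for $1\le k\le d-1$ they have the same multiset of $k$-FWL labels in every round. In particular, 3-WL never distinguishes the non-isometric 3D graphs $K^3$ and $\sqrt2\,K^3$.
\end{theorem}
\begin{proof}
For nodes $x_0,\dots,x_d$ of $X$, the Gram determinant of the vectors $x_i-x_0$ is a square in $K$. In $Y$ the value $2$ occurs. So the sets are not isometric.

Each $Z\in\{X,Y\}$ is a $d$-dimensional $K$-vector space with a $K$-valued inner product. Let $v$ be a tuple of at most $d-1$ nodes of $Z$. We count the nodes $j$ with prescribed distances to $v$. Translate so that $v_1=0$, and let $W$ be the $K$-span of $v$. Then $Z=W\oplus W^\perp$ and $\dim W^\perp\ge2$. Prescribing the distances amounts to prescribing $|j|^2$ and all the $j\cdot v_i$.

The Gram matrix of $v$ decides whether some $j_0\in W$ has these inner products. If there is none, the count is zero. Otherwise $j_0$ is unique, and the same data determine $s=|j|^2-|j_0|^2$. By Lemma~\ref{lem:field}, the count is $\aleph_0$ if $s$ is a positive element of $K$. It is $1$ if $s=0$, and $0$ in all other cases. So the count depends only on the distances, and is the same in $X$ and $Y$.

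By induction in \eqref{eq:fwl}, any two $k$-tuples with the same distance matrix have the same label in every round, whether they lie in $X$ or in $Y$. Adding one node at a time also shows that every distance matrix of size at most $d$ occurs equally often in the two sets. This proves the claim for $k$-FWL, and for 3-WL when $d=3$.

For $d=3$, the vectors $(1,1,0)$, $(1,-1,0)$ and $(0,0,\sqrt2)$ form an orthogonal $K$-basis of $Y$, and each has length $\sqrt2$. So $Y$ is isometric to $\sqrt2\,K^3$.
\end{proof}

\subsection{An unbalanced graph has a local center of gravity}

A locally finite graph $X$ is \textbf{balanced} if
\[
\sum_{j\in X,\ |j-a|=r}(j-a)=0\qquad\text{for all }a\in X\text{ and }r>0.
\]
This is the Euclidean form of Leech's equilibrium condition [9, 10]. Dym et al.\ [11] use a similar split into balanced and unbalanced cases for finite point clouds. In the unbalanced case we follow [2, 5] in treating a center of gravity as an extra reference point, but we take it over a single sphere.

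\begin{lemma}\label{lem:unbalanced}
Let $d\ge3$, and let $X\subseteq\R^d$ be locally finite, not balanced, and of affine dimension at least $d-1$. If every round-3 label of $(d-1)$-FWL in $X$ occurs in $Y\subseteq\R^d$, then $X$ and $Y$ are isometric.
\end{lemma}
\begin{proof}
Put the origin at a node $a_1$ for which some $r$ gives $p=\sum_{j\in X,\,|j|=r}j\ne0$. Choose nodes $a_2,\dots,a_{d-2},e$ so that $p,a_2,\dots,a_{d-2},e$ are linearly independent. Let
\[
h=(a_1,\dots,a_{d-2}),\qquad F=\spn(p,a_2,\dots,a_{d-2}).
\]
Choose $(h',e')$ in $Y$ with the same round-3 label as $(h,e)$, and translate so that $a_1'=0$. A matching preserves norms, so $Y$ is locally finite. Put $p'=\sum_{j\in Y,\,|j|=r}j$.

A matching at $(h,x)$ preserves $|j|$ and $j\cdot x$. Summing over $|j|=r$ shows that
\begin{equation}
c^1_X(h,x)=c^1_Y(h',x')\quad\Longrightarrow\quad x\cdot p=x'\cdot p'.
\label{eq:p}
\end{equation}
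So the matching at $(h,e)$ carries the inner products with $p,a_i,e$ to those with $p',a_i',e'$. Summing again over the sphere of radius $r$, we find that $(p,h,e)$ and $(p',h',e')$ have the same Gram matrix. Move $Y$ by an orthogonal map so that they coincide. Put $\sigma=\sigma_e$ for the hinge $F$. Since $\sigma$ fixes $p$ and $h$, \eqref{eq:p} holds for both $Y_0=Y$ and $Y_1=\sigma Y$.

Suppose that $x\in(X\cap Y_i)\setminus F$ and $c^2_X(h,x)=c^2_{Y_i}(h,x)$. A matching at $(h,x)$ preserves norms and inner products with the entries of $h$ and with $x$. By \eqref{eq:p}, it also preserves inner products with $p$. So it sends each $y$ to $y$ or $\sigma_xy$, and $\nu_i$ is odd under $\sigma_x$.

This applies to $x=e$ for both values of $i$. It also shows that the round-3 matching at $(h,e)$ sends each node $x$ to $x$ or $\sigma x$. So it applies to every $x\in X\setminus F$ for at least one $i$. If $X$ differed from both $Y_0$ and $Y_1$, it would have a symmetry trick, and Lemma~\ref{lem:hinge} would contradict local finiteness.
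\end{proof}

\subsection{A balanced graph has many directions}

In a balanced graph, such as a lattice, no sphere about a node supplies a new reference point. We will use the many directions in which its nodes lie.

\begin{lemma}\label{lem:lines}
A balanced graph that is covered by finitely many lines is collinear.
\end{lemma}
\begin{proof}
Let the lines be $\ell_i$, with unit directions $w_i$, and let $P_i$ be the orthogonal projection onto $\ell_i$. Suppose that $\ell_1$ and $\ell_2$ each contain infinitely many nodes. We show that they are parallel.

Fix a node $a\in\ell_1$, let a node $b\in\ell_2$ tend to infinity, and put $r=|b-a|$. Every node at distance $r$ from $a$ has the form
\[
P_ia+\varepsilon\sqrt{r^2-|a-P_ia|^2}\;w_i,\qquad\varepsilon=\pm1.
\]
Choose one pair $(i,\varepsilon)$ for each such node, with $i=2$ for $b$. Along a subsequence, the set $I$ of chosen pairs is constant. Balance gives
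\[
\sum_{(i,\varepsilon)\in I}(P_ia-a)+r\sum_{(i,\varepsilon)\in I}\varepsilon w_i=O(1/r),
\]
so both sums vanish. There are finitely many possible sets $I$, so two different nodes $a,a'\in\ell_1$ share one. Subtracting their first sums and taking the inner product with $w_1$ gives
\[
\sum_{(i,\varepsilon)\in I}\big((w_i\cdot w_1)^2-1\big)=0.
\]
No term is positive and $i=2$ occurs. Hence $w_2=\pm w_1$.

It follows that the projection of $X$ along some direction $w$ is finite. If it has more than one point, choose a linear function $\lambda$ that vanishes on $w$ and is not constant on $X$. It attains its maximum on $X$ at some node $a$. Take a node $b$ with $\lambda(b)<\lambda(a)$. The sphere about $a$ through $b$ then violates balance.
\end{proof}

\subsection{Many directions remove the exchange trick}

Different tuples can give different matchings. This is the source of the exchange trick of [1]. If there are enough directions, the pigeonhole principle produces a single matching that serves a spanning set of them.

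Let $h=(a_1,\dots,a_{k-1})$ be a tuple of nodes, where $k\ge2$. Put $a_1=0$ and $V=\spn X$. Call $B\subseteq X$ \emph{large} if it is not covered by finitely many proper subspaces of $V$ that contain $h$. If $B$ is large, then $B\cup h$ spans $V$, and every finite partition of $B$ has a large part.

\begin{lemma}\label{lem:large}
Suppose that $X$ is locally finite and large with respect to $h$. If the $k$-FWL label $c^2_X(h,a_1)$ occurs in $Y\subseteq\R^d$, then $X$ and $Y$ are isometric.
\end{lemma}
\begin{proof}
Let $(h',a_1')$ have this label in $Y$, and translate so that $a_1'=0$. Each $b\in X$ has a partner $b'\in Y$ with $c^1_X(h,b)=c^1_Y(h',b')$. Then $|b'|=|b|$, and the partner of $a_i$ is $a_i'$. The matching $\pi_b:X\to Y$ at $(h,b)$ satisfies
\[
|\pi_b(j)|=|j|,\qquad \pi_b(j)\cdot b'=j\cdot b,\qquad \pi_b(j)\cdot a_i'=j\cdot a_i.
\]
Let $X_n$ and $Y_n$ be the sets of nodes of norm at most $n$. There are finitely many bijections $X_n\to Y_n$. So there are large sets $B_1\supseteq B_2\supseteq\cdots$ such that the $\pi_b$ with $b\in B_n$ agree on $X_n$. These restrictions combine into a norm-preserving bijection $\pi:X\to Y$ with
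\begin{equation}
\pi(j)\cdot b'=j\cdot b\qquad(j\in X_n,\ b\in B_n\cup h).
\label{eq:pi}
\end{equation}

If a finite sum $\sum\lambda_j\pi(j)$ is zero, then $\sum\lambda_jj$ is orthogonal to $B_n\cup h$ for large $n$, and so it is zero too. Hence $\pi^{-1}$ extends to a linear map $S:\spn Y\to V$. Fix $n$ with $\spn Y_n=\spn Y$, and put $B=B_n\cup h$. For $b\in B$, the identity $y\cdot b'=Sy\cdot b$ holds on $Y_n$, and so on $\spn Y$. Thus \eqref{eq:pi} holds for all $j\in X$ and $b\in B$.

Taking $j=b$ gives $\pi(b)\cdot b'=|b|^2$. Both vectors have norm $|b|$, so $\pi(b)=b'$. Now \eqref{eq:pi} shows that $b\mapsto b'$ preserves inner products on $B$. It therefore extends to a linear isometry $T:V\to\R^d$. By \eqref{eq:pi} again, $Tj$ is the orthogonal projection of $\pi(j)$ onto $TV$, for every $j\in X$. Since $|Tj|=|\pi(j)|$, we get $\pi(j)=Tj$, and $Y=TX$.
\end{proof}

\subsection{3-WL determines every locally finite 3D graph}

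\begin{theorem}\label{thm:lf}
Let $d\ge3$, let $X\subseteq\R^d$ be nonempty and locally finite, and let $Y\subseteq\R^d$. If every round-3 label of $(d-1)$-FWL in $X$ also occurs in $Y$, then $X$ and $Y$ are isometric. In particular, three rounds of 3-WL distinguish all non-isometric locally finite 3D graphs.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:flat} and~\ref{lem:unbalanced}, we may assume that $X$ is balanced and has affine dimension at least $d-1\ge2$. By Lemma~\ref{lem:lines}, finitely many lines do not cover $X$.

Let $E$ be an affine subspace of least dimension such that finitely many lines do not cover $X\cap E$. Then $\dim E\ge2$. By minimality, finitely many proper affine subspaces of $E$ do not cover $X\cap E$. In particular, $X\cap E$ spans $E$. Choose a $(d-2)$-tuple $h$ of nodes, with repetitions allowed, such that $E\cup h$ spans the affine hull of $X$. A proper subspace of that hull that contains $h$ cannot contain $E$. Hence $X$ is large with respect to $h$, and Lemma~\ref{lem:large} applies with $k=d-1$.
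\end{proof}

\subsection{Low dimensions are exceptions}
\label{sec:low}

One construction shows that the restrictions on $d$ are needed. Periodic counterexamples to 1-FWL go back to [6], and the planar case is included only for completeness.

\begin{proposition}
There are non-isometric countable subsets of $\R$, and non-isometric periodic locally finite subsets of $\R^2$, with the same multiset of 1-FWL labels in every round.
\end{proposition}
\begin{proof}
Let $\Lambda=\Z x_1+\Z x_2$ be either $\Z+\sqrt2\,\Z\subset\R$, or a lattice in $\R^2$ whose only linear symmetries are $\pm1$. Put $x_3=x_1+x_2$, $y_1=x_1$, $y_2=x_2$ and $y_3=x_1-x_2$. Define
\[
X_i=\{\pm x_i\}+4\Lambda,\qquad Y_i=\{\pm y_i\}+4\Lambda,\qquad X=\bigcup_iX_i,\qquad Y=\bigcup_iY_i.
\]
For $a\in X_i$, the number of nodes of $X_j$ at distance $r$ from $a$ is
\[
\frac12\sum_{\lambda\in\Lambda,\ |\lambda|=r}\big(\one_{X_j}(a+\lambda)+\one_{X_j}(a-\lambda)\big).
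\]
Each summand is the multiplicity of $\lambda$ in the list $\pm x_i\pm x_j$ modulo $4\Lambda$. For $i\ne j$, this list consists of the four classes in $x_i+x_j+2\Lambda$. For $i=j$, it is $0,0,2x_i,2x_i$. Since $y_i\equiv x_i$ modulo $2\Lambda$, the counts in $Y$ are the same. By induction, all nodes of $X_i$ and $Y_i$ share one label in every round. Each of these sets is countably infinite, so the multisets agree.

Differences of nodes generate $\Lambda$ in both sets, so an isometry from $X$ to $Y$ has linear part $\pm1$. As $X=-X$, it would give $Y=X+t$ with $t\in\Lambda$. Modulo $2\Lambda$, both sets miss only the zero class. So $t\in2\Lambda$ and $Y_i=X_i+t$. The cases $i=1,2$ force $t\in4\Lambda$, which contradicts $X_3\ne Y_3$.
\end{proof}

By Lemma~\ref{lem:flat}, 2-FWL determines every subset of $\R$. Combining this with the proposition and Theorems~\ref{thm:all} and~\ref{thm:counter} gives the exact threshold.

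\begin{theorem}
For every $d\ge1$, the least $k$ such that $k$-FWL distinguishes all non-isometric subsets of $\R^d$ is $\max(d,2)$. The threshold is the same for countable subsets.
\end{theorem}

\subsection{Future work}

Our counterexample to 3-WL is dense in $\R^3$, while our positive result for 3-WL needs local finiteness. We do not know whether 3-WL distinguishes all closed 3D graphs, or all bounded ones. We also do not know whether three rounds are necessary in Theorems~\ref{thm:all} and~\ref{thm:lf}.

\section*{References}
{\small

[1] Xu W. Is 3-(F)WL enough to distinguish all 3D graphs? arXiv:2402.08429, 2024.

[2] Delle Rose V, Kozachinskiy A, Rojas C, Petrache M, Barcel\'o P. Three iterations of $(d-1)$-WL test distinguish non isometric clouds of $d$-dimensional points. NeurIPS, 2023. arXiv:2303.12853.

[3] Hordan S, Amir T, Gortler S J, Dym N. Complete neural networks for complete Euclidean graphs. AAAI, 2024. arXiv:2301.13821.

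[4] Li Z, Wang X, Huang Y, Zhang M. Is distance matrix enough for geometric deep learning? NeurIPS, 2023. arXiv:2302.05743.

[5] Li Z, Wang X, Kang S, Zhang M. On the completeness of invariant geometric deep learning models. ICLR, 2025. arXiv:2402.04836.

[6] Pozdnyakov S N, Ceriotti M. Incompleteness of graph neural networks for points clouds in three dimensions. arXiv:2201.07136, 2022.

[7] Anosova O, Kurlin V. An isometry classification of periodic point sets. Discrete Geometry and Mathematical Morphology, 2021.

[8] Quigley F. Maximal subfields of an algebraically closed field not containing a given element. Proceedings of the American Mathematical Society, 1962, 13: 562--566.

[9] Leech J. Equilibrium of sets of particles on a sphere. The Mathematical Gazette, 1957, 41: 81--90.

[10] Cohn H, Elkies N D, Kumar A, Sch\"urmann A. Point configurations that are asymmetric yet balanced. Proceedings of the American Mathematical Society, 2010, 138: 2863--2872.

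[11] Dym N, Amir T, Dang G C, Morris C. A complete geometric message-passing architecture for point clouds. arXiv:2611.26384, 2026.

}
\end{document}
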